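# Total Variation Superiorization Can Make the Conjugate Gradient Method Exponentially Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method S-CG of Zibetti, Lin and Herman alternates conjugate gradient (CG) steps with small steps that lower the total variation (TV). It reaches every residual tolerance above the least squares minimum, and it has been asserted to do so with a lower TV than CG. We show that arbitrarily small TV steps can instead make its recurrence for the search directions exponentially unstable. For almost every positive image and every geometric decay rate of the steps, we construct ill-conditioned positive matrices and tolerances with the following property. From exact data, CG returns a close approximation of the image, while S-CG with small standard TV steps returns an image having a fixed fraction of the *largest* TV among all images that meet the tolerance. This TV grows nearly in proportion to the condition number, which is the fastest growth possible. Unbounded growth also occurs in an explicit tomographic problem with four rays. Finally, for a class of compact operators that includes the Radon transform, we construct TV-nonascending perturbations for which S-CG, stopped by the discrepancy principle, is not a regularization method.

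## 1. Introduction

In image reconstruction one looks for an image $x$ that makes the half-squared-residual

$$f(x)=\tfrac12\|y-Ax\|^2$$

small, where $A$ is the system matrix and $y$ holds the measurements. When $A$ is ill-conditioned, the images with $f(x)\le\varepsilon$ differ widely, and it matters which of them an algorithm returns.

Superiorization [2] influences this choice by inserting, between the steps of an iterative algorithm, summable perturbations that do not increase a secondary criterion such as TV. Zibetti, Lin and Herman [1] adapted CG to this purpose and proved that their algorithm S-CG terminates whenever $\varepsilon>\min f$. Their abstract adds that the output has a lower TV than the output of CG for the same $\varepsilon$. This second assertion is supported by experiments but is not proved. Superiorized CG has since been developed in [3, 4, 5].

Whether superiorization improves the final value of the criterion is called the guarantee problem. It is known that it need not: [6, Section 2.1] gives an example with two half-planes, and [7] gives a condition that forces failure. Sufficient conditions for string-averaging methods appear in [8]. For algorithms built from nonexpansive operators, however, little can be lost. Corresponding perturbed and unperturbed iterates differ by at most the total length of the perturbations.

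The studies of disturbed CG closest to ours concern loss of speed, caused by a wrong initial direction [9, 10] or a varying preconditioner [11], and discontinuous dependence on the data [12]. Despite that discontinuity, CG stopped by the discrepancy principle is a regularization method, by a theorem of Nemirovskii [13, Chapter 7]. Gibali and Haltmeier [14] proved that the superiorized Landweber iteration is a regularization method under a suitable a priori stopping rule. They listed the discrepancy principle and accelerated methods as open directions.

This paper determines how much superiorization can harm the output of S-CG. In the worst case, the inequality $f(x)\le\varepsilon$ proved in [1] is, up to a constant factor, the only restriction on the TV of the output. The cause is a resonance. A persistent push in one direction can lock S-CG into a cycle of period two, in which the product of the two conjugacy coefficients exceeds one. The poorly measured part of the image then grows geometrically while the residual decays. Reducing the initial step size does not change the growth rate.

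Section 2 recalls the algorithms and two upper bounds. Section 3 describes the cycle and states the general results. Section 4 gives the tomographic example, and Section 5 discusses the scope of the results. The proofs are completed in the Appendix. Arithmetic is exact throughout.

## 2. Review of Methods

We write $H=A^TA$, $\langle x,x'\rangle_A=\langle Ax,Ax'\rangle$ and $\|x\|_A=\|Ax\|$. In a Hilbert space, $A^T$ denotes the adjoint.

S-CG [1, Algorithms 7 and 8] starts with $x_{1/2}=x_0$ and sets $x_{k+1/2}=x_k+u_k$ for $k\ge1$, where $u_k$ is the perturbation. Step $k\geq 0$ is

$$g_k=A^T(Ax_{k+1/2}-y),\qquad p_k=-g_k+\beta_kp_{k-1},\qquad x_{k+1}=x_{k+1/2}+\alpha_kp_k,\tag{1}$$

where $p_0=-g_0$ and

$$\beta_k=\frac{\langle g_k,p_{k-1}\rangle_A}{\|p_{k-1}\|_A^2},\qquad \alpha_k=-\frac{\langle g_k,p_k\rangle}{\|p_k\|_A^2}.\tag{2}$$

The output $x_{\rm SCG}$ is the first $x_{k+1/2}$ with $f(x_{k+1/2})\le\varepsilon$. Without perturbations this is CG, whose output we denote by $x_{\rm CG}$.

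For an image with $J=n_1n_2$ pixels, where $n_1,n_2\ge2$, we use the definition of TV in [3]:

$$TV(x)=\sum_{i<n_1}\sum_{j<n_2}\sqrt{(x_{i,j}-x_{i+1,j})^2+(x_{i,j}-x_{i,j+1})^2}.\tag{3}$$

More generally, the criterion $R$ may be any seminorm that vanishes on the constant image $\mathbf 1$. Put $N(x)=\nabla R(x)/\|\nabla R(x)\|$ and

$$\gamma_k=\gamma_0a^k,\qquad \gamma_0>0,\quad 0<a<1.$$

The standard perturbation [2, 3], which we call the *gradient rule*, is $u_k=-\gamma N(x_k)$. Here $\gamma$ is the first previously untried member of $\gamma_1,\gamma_2,\dots$ for which $R$ does not increase. Wherever we use this rule, $N(x_k)$ will exist and every first trial will strictly lower $R$.

Two upper bounds will serve for comparison. Suppose that $y=Ax^\dagger$ and that $A$ is invertible with smallest singular value $\sigma$. Then

$$R_{\max}(\varepsilon):=\max\{R(x):f(x)\le\varepsilon\}\le R(x^\dagger)+\frac{\sqrt{2\varepsilon}}{\sigma}\max_{\|z\|=1}R(z).\tag{4}$$

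This applies to every algorithm that meets the tolerance.

A much better bound holds for the variant S-CG-K of [1], which restarts CG after each perturbation. The Euclidean error decreases along a run of CG [15], so every iterate $x$ of S-CG-K with the gradient rule satisfies

$$\|x-x^\dagger\|\le\|x_0-x^\dagger\|+\sum_{k\ge1}\gamma_k,\tag{5}$$

whatever the value of $\sigma$.

## 3. Instability of the Superiorized Conjugate Gradient Method

### 3.1 S-CG in a Plane

Fix $a$. A *model* consists of a Euclidean plane $B$, a positive definite operator $H_B$ on it, a nonzero vector $\bar x\in B$ that is not an eigenvector, and vectors $v',v\in B$. We run S-CG in $B$ with $H=H_B$, solution $\bar x$, initial guess $0$, and perturbations

$$u_1=\gamma_1v',\qquad u_k=\gamma_kv\quad(k\ge2).$$

Let $d_0$ be a positive multiple of $H_B\bar x$, and let $d_1\ne0$ be $A$-orthogonal to $d_0$. Denote by $\Pi_k$ the $A$-orthogonal projection onto the line of $d_{k\bmod 2}$. Thus $\Pi_{k-1}+\Pi_k=I$, and the first iterate is $\bar x_1=\Pi_0\bar x$.

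Successive search directions are $A$-orthogonal, so they alternate between these two lines. As long as no direction vanishes, the error $e=x-\bar x$ satisfies

$$p_k=-\Pi_kH_Be_{k+1/2},\qquad \beta_kp_{k-1}=\Pi_{k-1}H_Be_{k+1/2},\qquad e_{k+1}=\Pi_{k-1}e_{k+1/2}.\tag{6}$$

Two steps therefore erase the initial error. With $b=1+1/a$,

$$e_{3/2}=-\Pi_1\bar x+\gamma_1v',\qquad e_{5/2}=\gamma_1\Pi_0v'+\gamma_2v,\qquad e_{k+1/2}=\gamma_k(\Pi_{k-1}v+b\,\Pi_kv)\quad(k\ge3).\tag{7}$$

Write $v=v_0d_0+v_1d_1$, $v'=v_0'd_0+v_1'd_1$ and $H_Bd_j=h_{0j}d_0+h_{1j}d_1$. We have $h_{00},h_{11}>0$, and $h_{10}\ne0$ because $d_0$ is not an eigenvector. Assuming $v_0\ne0$, set

$$X=\frac{h_{01}v_1}{h_{00}v_0},\qquad Y=\frac{h_{11}v_1}{h_{10}v_0},\qquad b'=1+\frac{v_0'}{av_0}.$$

Substituting (7) into (6) gives

$$\beta_3=-a\frac{1+bX}{b'+X},\qquad \beta_4=-a\frac{b+Y}{1+bY},\qquad \beta_5=-a\frac{1+bX}{b+X},\tag{8}$$

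$$\alpha_3=\frac{bY}{h_{11}(1+bY)},\qquad \alpha_4=\frac{b}{h_{00}(b+X)}.\tag{9}$$

If these denominators are nonzero, then $p_k\ne0$ for $k\ge2$. Also $p_1=h_{11}\Pi_1\bar x+O(\gamma_0)$ is nonzero for small $\gamma_0$. The coefficients $\alpha_k$ for $k\geq3$, and $\beta_k$ for $k\geq4$, have period two and do not depend on $\gamma_0$.

For $\mu\ge2$, we call the model **$\mu$-unstable** if (8) and (9) are defined and

$$\beta_3,\beta_5\in(-\tfrac12,0),\qquad \beta_3\beta_4,\ \beta_4\beta_5\in(\mu,2\mu),\qquad \alpha_3<0<\alpha_4.\tag{10}$$

This property is unaffected by scaling $\bar x$, or the pair $(v',v)$, by a positive factor.

Within the plane, such a model converges at the rate $a$. But if the search direction has a small component outside $B$, the term $\beta_kp_{k-1}$ multiplies that component by more than $\mu$ every two steps. The Appendix shows that this growth persists when $A$ is small on the complement of $B$. The sign conditions in (10) make the resulting increments of the image point the same way.

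### 3.2 Pixel Images and the Gradient Rule

**Theorem 1.** *Let $J\ge4$, and let $R$ be a seminorm on $\mathbb R^J$ with $R(\mathbf 1)=0$. Let $x^\circ$ be an image with positive entries such that $R$ is continuously differentiable near $x^\circ$ and $\nabla R(x^\circ)\notin\operatorname{span}(\mathbf 1,x^\circ)$. Let $a,\eta\in(0,1)$.*

*There are a neighborhood $U$ of $x^\circ$, constants $\bar\gamma,c>0$, and $J\times J$ matrices $A_\sigma$, defined for small $\sigma>0$, with the following properties. The entries of $A_\sigma$ are positive, and its extreme singular values are $1$ and $\sigma$. For every $x^\dagger\in U$, every $\gamma_0\in(0,\bar\gamma]$ and all sufficiently small $\sigma$, there is an $\varepsilon>0$ such that, with $y=A_\sigma x^\dagger$, $x_0=0$ and the gradient rule,*

$$\|x_{\rm CG}-x^\dagger\|\le\eta,\qquad R(x_{\rm SCG})\ge c\,R_{\max}(\varepsilon),\qquad R(x_{\rm SCG})\ge\sigma^{-1+\eta}.$$

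*S-CG stops after $O(\log(1/\sigma))$ iterations.*

Neither $U$ nor $c$ depends on $\sigma$ or $\gamma_0$. The second inequality is optimal up to the constant. The exponent in the third cannot be taken below $-1$, by (4), since the output is $x_0$ unless $\varepsilon<f(x_0)\le\|x^\dagger\|^2/2$.

For $R=TV$, almost every positive image qualifies as $x^\circ$. Indeed, (3) is smooth near almost every image, with a nonzero gradient that is orthogonal to $\mathbf 1$ and has last entry zero. This gradient can lie in $\operatorname{span}(\mathbf 1,x^\circ)$ only if the last pixel of $x^\circ$ equals the mean of all pixels.

### 3.3 Compact Operators and the Discrepancy Principle

In the next result the operator is given in advance. Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and let $TV$ denote the usual total variation on $L^2(\Omega)$. By *singular functions* we mean eigenfunctions of $A^TA$ with positive eigenvalues.

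**Theorem 2.** *Let $A$ be a compact operator of infinite rank from $L^2(\Omega)$ to a Hilbert space, whose singular functions have finite TV. Let $a\in(0,1)$, $\tau>1$ and $m>0$. There are a linear combination $x^\dagger$ of two singular functions, a bounded Lipschitz map $\Phi:L^2(\Omega)\to L^2(\Omega)$ and a number $\bar\gamma>0$ with the following property.*

*For every $\gamma_0\in(0,\bar\gamma]$ there are data $y_n$ with $\delta_n=\|y_n-Ax^\dagger\|>0$ and $\delta_n\to0$ such that S-CG, run with*

$$x_0=0,\qquad u_k=\gamma_k\Phi(x_k),\qquad \varepsilon=\tfrac12\tau^2\delta_n^2,$$

*terminates, none of its perturbations increases TV, and*

$$\|x_{\rm SCG}\|\ge\delta_n^{-m},\qquad TV(x_{\rm SCG})\ge\delta_n^{-m}.$$

The Radon transform on the unit disk, with the customary weight $(1-s^2)^{-1/2}$ on the data, satisfies the hypothesis because its singular functions are polynomials [16, Chapter IV].

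On the data of Theorem 2, the output of CG converges to $x^\dagger$ [13, Chapter 7]. The map $\Phi$ does not depend on the noise, and it belongs to the class for which [14] proves that the Landweber iteration regularizes.

## 4. A Tomographic Example

Divide $[0,2]^2$ into four unit pixels, ordered as $(x_{1,1},x_{1,2},x_{2,1},x_{2,2})$, with pixel $(1,1)$ at the origin. In coordinates $(r_1,r_2)$, take the four lines

$$r_2=r_1\pm\tfrac12,\qquad r_1+r_2=\tfrac43\pm\Delta,\qquad 0<\Delta<\tfrac13.$$

The matrix of intersection lengths is

$$A=\sqrt2\begin{pmatrix}\frac12&\frac12&0&\frac12\\[2pt] \frac12&0&\frac12&\frac12\\[2pt] \frac23-\Delta&\frac13+\Delta&\frac13+\Delta&0\\[2pt] \frac23+\Delta&\frac13-\Delta&\frac13-\Delta&0\end{pmatrix}.$$

**Theorem 3.** *Let $x^\dagger=(12,10,10,1)$, $y=Ax^\dagger$ and $x_0=(5,5,5,5)$. Use the gradient rule for (3) with $a=0.975$, the value used in [1]. There are $\bar\gamma,c>0$ such that, for every $\gamma_0\in(0,\bar\gamma]$ and all sufficiently small $\Delta$, some $\varepsilon>0$ gives*

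$$TV(x_{\rm CG})<6,\qquad TV(x_{\rm SCG})\ge\Delta^{-3/4},\qquad TV(x_{\rm SCG})\ge c\,TV_{\max}(\varepsilon).$$

We compute the model here and finish the proof in the Appendix. Subtracting the constant image $x_0$ from all images, and $Ax_0$ from $y$, reduces the problem to one with initial guess $0$. The solution becomes $\bar x-\sqrt3\,\bar w$, where

$$\bar x=(8,4,4,-4),\qquad \bar w=(1,-1,-1,0)/\sqrt3.$$

Let $B$ be the plane of images $[\xi_1,\xi_2]:=(2\xi_1,\xi_1,\xi_1,\xi_2)$. Direct multiplication gives

$$H[\xi_1,\xi_2]=\left[\tfrac{25}6\xi_1+\tfrac12\xi_2,\ 3\xi_1+\xi_2\right],\qquad H\bar w=12\Delta^2\bar w.$$

The remaining eigenvector $(0,1,-1,0)$ has eigenvalue $1/2$. On $B$ we have $\|[\xi_1,\xi_2]\|_A^2=25\xi_1^2+6\xi_1\xi_2+\xi_2^2$. We may therefore take $d_0=[11,6]$ and $d_1=[39,-293]$, and then

$$3457\,Hd_0=\tfrac{94975}6d_0-136d_1,\qquad 3457\,Hd_1=-2176d_0+2032d_1,\qquad 3457\,[1,0]=293d_0+6d_1.$$

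Whenever $x_{1,1}>x_{1,2}=x_{2,1}$, the normalized TV gradient is $(2,-1,-1,0)/\sqrt6$. Its orthogonal projection onto $B$ is a positive multiple of $[1,0]$. This applies both at $\bar x$ and at $\bar x_1$, which is a positive multiple of $d_0$. Taking $v'=v$ to be minus that projection, we find

$$b'=b=\tfrac{79}{39},\qquad X=-\tfrac{78336}{27827675},\qquad Y=-\tfrac{1524}{4981}.$$

Formulas (8) and (9) give

$$\beta_3=\beta_5=-0.4792\ldots,\qquad \beta_4=-4.409\ldots,\qquad \beta_3\beta_4=2.113\ldots,\qquad \alpha_3<0<\alpha_4.$$

The model is thus 2-unstable.

## 5. Discussion and Conclusions

The termination theorem of [1] cannot be supplemented by a general comparison between the TV of the outputs of S-CG and CG, even with an arbitrary constant factor. In the worst case S-CG attains the bound (4) up to a constant. On the problems of Theorems 1 and 3, the restarted method S-CG-K stays bounded as the conditioning worsens, by (5). Retaining the search direction across perturbations is therefore what permits the blow-up.

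The effect differs from the familiar fitting of noise in late iterations. Theorems 1 and 3 use exact data. In the proof of Theorem 2, the growing component moves away from the noisy least squares solution.

These are worst-case statements, and they do not conflict with the experiments in [1]. Theorems 1 and 3 use the standard perturbations, but selected matrices and tolerances. Theorem 2 uses a given operator and a standard tolerance, but a constructed image, noise and perturbation map. We have not determined whether the gradient rule can produce the instability for a finely sampled Radon transform.

## Appendix: Proof that the Instability Reaches the Output

We first construct unstable models, then follow S-CG outside the plane, and then treat the gradient rule. Superscripts $B$ and $W$ denote orthogonal projections onto the subspaces so named. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

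**Proposition 4.** *Let $H_B$ have orthonormal eigenvectors $\phi_1,\phi_2$ with distinct positive eigenvalues $\lambda_1,\lambda_2$. Let $a\in(0,1)$, $\mu\ge2$ and $\bar x(t)=\phi_1+t\phi_2$. As $t\downarrow0$, we have $\bar x_1(t)\to\phi_1$. There are vectors $v(t)\to-\phi_1$ such that, for any choice of $v'(t)\to-\phi_1$, the model is $\mu$-unstable for all small $t>0$.*

*Proof.* With $\rho=\lambda_2/\lambda_1$, take $d_0=\phi_1+\rho t\phi_2$ and $d_1=\phi_2-\rho^2t\phi_1$. These tend to $\phi_1$ and $\phi_2$. Hence $\bar x_1\to\phi_1$, $h_{00}\to\lambda_1$, $h_{11}\to\lambda_2$ and $h_{01},h_{10}\to0$.

As $Y$ decreases from $0$ to $-1/b$, the expression

$$\frac{a^2(b+Y)}{b(1+bY)}$$

passes from $a^2$ to $+\infty$. Fix $Y\in(-1/b,0)$ at which it equals $3\mu/2$, and put $v=-d_0-Y(h_{10}/h_{11})d_1$.

Then $v\to-\phi_1$, $X\to0$ and $b'\to b$. By (8), both $\beta_3$ and $\beta_5$ tend to $-a^2/(1+a)\in(-\frac12,0)$, and both products in (10) tend to $3\mu/2$. The signs of $\alpha_3$ and $\alpha_4$ follow from (9). ∎

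In the next lemma the stopping test is ignored. The hypotheses at index $k$ involve only quantities available before step $k$, so they can be verified inductively.

**Lemma 5.** *Fix a $\mu$-unstable model and a number $D\ge1$. There are $\theta,\bar\gamma\in(0,1)$ and $c,C>0$, and for each $\gamma_0\in(0,\bar\gamma]$ a number $\nu>0$, with the following property.*

*Let $H=H_B\oplus\sigma^2I$ on an invariant orthogonal sum $B\oplus W$. Let $x_0=0$ and $y=A(x^*-\chi w)$, where*

$$x^*\in B,\quad \|x^*-\bar x\|\le\theta,\quad w\in W,\quad\|w\|=1,\quad \chi\ge1/D,\quad 0<\sigma\chi\le\nu.$$

*Using the coefficients of this run, put $\Lambda_k=1$ for $k\le2$, and*

$$\Lambda_k=\beta_3\cdots\beta_k,\qquad \zeta_k=\sigma^3\chi|\Lambda_k|/\gamma_k\qquad(k\ge3).$$

*Suppose that, for some $K\ge1$:*

- **(H1)** *For $1\le k\le K$, we have $u_k\in B\oplus W$, $\|u_k\|\le D\gamma_k$ and $\|u_k^B-\gamma_kv\|\le\theta\gamma_k$, with $v'$ in place of $v$ when $k=1$.*
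- **(H2)** *For $4\le k\le K$, we have $\sigma\chi\le D\gamma_k$ and $\zeta_{k-1}\le\theta$.*

*Then steps $0,\dots,K$ are well defined, $f(x_{1/2})$ and $f(x_{3/2})$ are at least $c$, and:*

- **(a)** *For $2\le k\le K$, we have $c\gamma_k^2\le f(x_{k+1/2})\le C\gamma_k^2$ and $\|x_{k+1/2}^B-x^*\|_A\le C_*\gamma_k$, where $C_*$ depends only on the model.*
- **(b)** *For $3\le k\le K$, we have $c\le|\beta_k|\le C$ and $c\mu^{k/2}\le|\Lambda_k|\le C(2\mu)^{k/2}$.*
- **(c)** *There are numbers $\kappa_k$ such that $\|x_{k+1}-x^*-\kappa_kw\|\le C\gamma_0(1+\kappa_k)$ for $1\le k\le K$. Here $\kappa_1=\kappa_2=0$, and $c\sigma^2\chi|\Lambda_k|\le\kappa_k\le C\sigma^2\chi|\Lambda_k|$ for $k\ge3$.*

*Proof.* Implied constants depend only on the model and on $D$. Since $\sigma\le D\nu$, we may assume $\sigma\le1$. Put $e=x^B-x^*$ and $q_k=p_k^W/(\sigma^2\chi)$. The $W$-part of (1) is

$$q_k=-w-\frac{x_{k+1/2}^W}{\chi}+\beta_kq_{k-1},\qquad x_{k+1/2}^W=\sum_{j=1}^ku_j^W+\sigma^2\chi\sum_{j=0}^{k-1}\alpha_jq_j,\tag{11}$$

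with $q_0=-w$.

*The induction statement.* Let

$$S_k=\left(e_{k+1/2}/\gamma_k,\ p_k^B/\gamma_k,\ \alpha_k,\ \beta_k\right)\qquad(k\ge3),$$

and let $S_2$ consist of the first two entries only. The corresponding quantities $\bar S_k$ of the model take finitely many values, all independent of $\gamma_0$ and with nonzero entries.

Fix $\theta_0\in(0,1)$ so small that the bounds $\|S_j-\bar S_j\|\le\theta_0$ keep all entries away from zero and preserve (10), together with its periodic continuation. While these bounds hold, (b) holds, $|\Lambda_{j+2}|>2|\Lambda_j|$ for $j\geq2$, and

$$\sum_{j\le k}|\Lambda_j|\le C|\Lambda_k|,\qquad \sum_{j\le k}|\Lambda_j|^{-1}\le C,\qquad \sum_{j=3}^k\zeta_j\le C\zeta_k.\tag{12}$$

Moreover, with $s_k=\sum_{j=2}^k\Lambda_j^{-1}$,

$$\alpha_k\Lambda_k>0,\qquad -C\le s_k\le-\tfrac12\qquad(k\ge3).\tag{13}$$

Indeed, $\alpha_k$ and $\Lambda_k$ both have sign $(-1)^k$. The terms of $s_k$ with indices $2i$ and $2i+1$ add up to $(1+1/\beta_{2i+1})/\Lambda_{2i}<0$. The first such pair is less than $-1$, and an unpaired last term is less than $1/2$.

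Let $Q_k$ be the $A$-orthogonal projection of $B$ onto the line of $p_k^B$. Put $\theta_k=\theta$ for $1\le k\le3$ and $\theta_k=\zeta_{k-1}$ for $k\ge4$. We prove by induction that

$$Q_k=I-Q_{k-1}+O(\theta_k),\qquad e_{k+1}=(I-Q_k)e_{k+1/2}+O(\theta_k\gamma_k)\qquad(k\ge1),\tag{14}$$

$$S_k=\bar S_k+O(\theta),\qquad q_k/\Lambda_k=-s_kw+O(\gamma_0)\qquad(k\ge2).\tag{15}$$

The constants in (14) will be derived using only the coarse error bounds $\theta_0$ and $1$ in (15). The constants in (15) will then follow from those in (14). Choosing $\theta$ and $\bar\gamma$ small recovers the coarse bounds, so the constants do not grow with $k$.

*The steps $k\le3$.* Compare the run with the run in $B$ that has solution $x^*$ and perturbations $u_k^B$. The latter obeys (6) with the projections $Q_0=\Pi_0+O(\theta)$ and $I-Q_0$, so it satisfies (14) without error terms. As in (7), for small $\theta$ and $\bar\gamma$ it has

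$$\|p_0\|,\ \|p_1\|,\ \|e_{1/2}\|,\ \|e_{3/2}\|\ge c,\qquad \alpha_0,\alpha_1,\alpha_2,\beta_1=O(1),\qquad e_2,\ \beta_2=O(\gamma_0).$$

Its quantities $S_2$ and $S_3$ are within $O(\theta)$ of those of the model.

The $B$-part of the actual run differs only through the $W$-terms in the numerators and denominators of (2). By (11), these terms are $O(\sigma^2\chi^2)$ as long as the preceding coefficients are bounded. For fixed $\gamma_0$, the planar denominators in these four steps are bounded away from zero. The difference between the two runs in $B$ therefore tends to zero uniformly as $\nu\to0$.

For small $\nu$ this proves (14), the first part of (15), and the lower bounds on $f(x_{1/2})$ and $f(x_{3/2})$. Finally, (11) gives

$$q_1=O(1),\qquad q_2=-w+O(\gamma_0),\qquad q_3=-(1+\beta_3)w+O(\gamma_0),$$

which proves the second part of (15).

*A step $k\ge4$.* By (11), (12) and the coarse bounds for the earlier indices,

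$$\|x_{k+1/2}^W\|\le C\gamma_0+C\sigma^2\chi|\Lambda_{k-1}|.\tag{16}$$

Put $z=x_{k+1/2}^W+\chi w$, so that $g_k^W=\sigma^2z$. On $W$ we have $\|\cdot\|_A=\sigma\|\cdot\|$. Hence (16), (H2) and $|\Lambda_{k-1}|\ge c$ give

$$\|z\|_A\le C\gamma_k,\qquad \|g_k^W\|_A+\|p_{k-1}^W\|_A\le C\theta_k\gamma_k.\tag{17}$$

By (12) and (H2), $\sum_{j=1}^k\theta_j\le C\theta$. Summing the errors in the first relation of (14) thus yields $Q_j=\Pi_j+O(\theta)$ for all $j<k$.

Apply the second relation of (14) at $k-1$ and at $k-2$. Since $(I-Q_{k-1})(I-Q_{k-2})=O(\theta)$ and $e_{k-3/2}=O(\gamma_k)$, we obtain

$$e_{k+1/2}=(I-Q_{k-1})u_{k-1}^B+u_k^B+O(\theta\gamma_k)=\gamma_k(\Pi_{k-1}v+b\,\Pi_kv)+O(\theta\gamma_k).$$

By (17),

$$\beta_k=\frac{\langle H_Be_{k+1/2},p_{k-1}^B\rangle_A+O(\theta_k^2\gamma_k^2)}{\|p_{k-1}^B\|_A^2+O(\theta_k^2\gamma_k^2)},$$

and $\|p_{k-1}^B\|_A\ge c\gamma_k$. Consequently $\beta_k=O(1)$ and

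$$p_k^B=-(I-Q_{k-1})H_Be_{k+1/2}+O(\theta_k\gamma_k),\qquad \|p_k^W\|_A\le C\theta_k\gamma_k.$$

The first two entries of $S_k$ are therefore within $O(\theta)$ of their model values. In particular $\|p_k^B\|_A\ge c\gamma_k$, so the step is well defined, and

$$\alpha_k=-\frac{\langle e_{k+1/2},p_k^B\rangle_A+\langle z,p_k^W\rangle_A}{\|p_k^B\|_A^2+\|p_k^W\|_A^2}=-\frac{\langle e_{k+1/2},p_k^B\rangle_A}{\|p_k^B\|_A^2}+O(\theta_k).$$

This proves the second relation in (14). The first follows from conjugacy, which gives

$$\langle p_k^B,p_{k-1}^B\rangle_A=-\langle p_k^W,p_{k-1}^W\rangle_A=O(\theta_k^2\gamma_k^2).$$

The formulas for $\alpha_k$ and $\beta_k$ express them, up to $O(\theta)$, through the first two entries of $S_k$ and $S_{k-1}$. Thus $S_k=\bar S_k+O(\theta)$.

Now divide the first equation of (11), at index $j$, by $\Lambda_j$, and sum over $3\le j\le k$. By (12) and (16),

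$$\frac{q_k}{\Lambda_k}=q_2-\sum_{j=3}^k\frac{w+x_{j+1/2}^W/\chi}{\Lambda_j}=-s_kw+O(\gamma_0+k\sigma^2).$$

Hypothesis (H2) implies $\sigma\le D^2a^k$, so $k\sigma^2\le C\sigma\le\gamma_0$ when $\nu$ is small. This completes the induction.

*Conclusions.* We have already obtained (b). Part (a) follows from (15), (17) and the identity

$$2f(x_{k+1/2})=\|e_{k+1/2}\|_A^2+\|x_{k+1/2}^W+\chi w\|_A^2.\tag{18}$$

For $k=2,3$, the last term is $O(\nu^2)$ and can be made smaller than $\gamma_k^2$.

For (c), take $\kappa_k=-\sigma^2\chi\sum_{j=3}^k\alpha_js_j\Lambda_j$. The bounds on $\kappa_k$ follow from (12) and (13). By (11) and (15),

$$x_{k+1}^W=\kappa_kw+O(\gamma_0+\sigma^2\chi+\gamma_0\kappa_k).$$

Since $e_{k+1}=O(\gamma_0)$, and $\sigma^2\chi\le\gamma_0$ for small $\nu$, this proves (c). ∎

The gradient rule supplies the required perturbations if the growing component only increases the contrast of the image, because this leaves the gradient of $R$ unchanged.

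**Proposition 6.** *Let $V=B\oplus W\subseteq\mathbb R^J$. For small $\sigma$, let $A_\sigma$ be a $J\times J$ matrix with smallest singular value $\sigma$, such that $A_\sigma^TA_\sigma=H_B\oplus\sigma^2I$ on $V$. Let $R$ be a seminorm whose gradient at points of $V$, where it exists, lies in $V$. Assume that:*

1. *$R$ is continuously differentiable, with nonzero gradient, near $\bar x$ and $\bar x_1$.*
2. *The model with $v=-N(\bar x)^B$ and $v'=-N(\bar x_1)^B$ is $\mu$-unstable, and $\omega:=3\log(1/a)/\log(\sqrt\mu/a)<1$.*
3. *There is a unit vector $\bar w\in W$ with $R(\bar w-\lambda\bar x)=0$ for some $\lambda>0$.*

*For every $\bar\chi>0$ there are a neighborhood $U$ of $\bar x-\bar\chi\bar w$ in $V$ and constants $\bar\gamma,c>0$ with the following property. Let $x^\dagger\in U$, $\gamma_0\in(0,\bar\gamma]$, $y=A_\sigma x^\dagger$ and $x_0=0$. For all small $\sigma$ there is an $\varepsilon>0$ for which S-CG with the gradient rule stops after $O(\log(1/\sigma))$ iterations, with*

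$$R(x_{\rm SCG})\ge cR_{\max}(\varepsilon),\qquad R(x_{\rm SCG})\ge c\gamma_0\sigma^{\omega-1}.$$

*For these tolerances, $x_{\rm CG}\to(x^\dagger)^B$ as $\sigma\to0$.*

*Proof.* Write $x^\dagger=x^*-\chi w$, with $x^*\in B$, $\chi>0$ and $w\in W$ a unit vector. If $U$ is small, then $(x^*,\chi,w)$ is close to $(\bar x,\bar\chi,\bar w)$. We apply Lemma 5 with $D=\max(1,2/\bar\chi)$.

The gradient of $R$ is unchanged by positive scaling and by adding a vector on which $R$ vanishes. Thus, for $\kappa\ge0$,

$$N(\bar x+\kappa\bar w+r)=N\!\left(\bar x+\frac r{1+\lambda\kappa}\right)$$

whenever $\|r\|/(1+\kappa)$ is small enough.

Take $U$ and $\bar\gamma$ small. If (c) holds for $x_k$, where $k\geq2$, it follows that $N$ is within $\min(\theta,\frac12)$ of $N(\bar x)$ throughout the ball of radius $\gamma_0$ about $x_k$. For $k=1$ the same is true with $N(\bar x_1)$, because $x_1$ is close to $\bar x_1$ when $\sigma$ is small. Hence $R$ strictly decreases along the first trial step. That step is accepted, so $u_k=-\gamma_kN(x_k)$ and (H1) holds at index $k$.

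If $k\geq4$ and $\zeta_{k-1}\le\theta$, then (b) gives $(\sqrt\mu/a)^k\le C\sigma^{-3}$. Therefore

$$k=O(\log(1/\sigma)),\qquad \gamma_k\ge c\gamma_0\sigma^\omega.\tag{19}$$

Since $\omega<1$, the other condition in (H2) holds for small $\sigma$. By induction, the lemma applies up to and including the first index $K\geq3$ with $\zeta_K>\theta$. This index exists by (19), and it tends to infinity as $\sigma\to0$ by the upper bound in (b).

Set $\varepsilon=f(x_{K+1/2})$. By (a), $\varepsilon$ is comparable to $\gamma_K^2$, and S-CG stops at an index $k$ with $0\le K-k\le C$. By (b), (c) and (19),

$$\kappa_{k-1}\ge c\sigma^2\chi|\Lambda_K|=c\,\frac{\zeta_K\gamma_K}{\sigma}\ge c\,\frac{\sqrt\varepsilon}{\sigma},\qquad \frac{\sqrt\varepsilon}{\sigma}\ge c\gamma_0\sigma^{\omega-1}\to\infty.$$

The output is $x^*+\kappa_{k-1}w+O(\gamma_0(1+\kappa_{k-1}))$, and $R(w)$ is close to $\lambda R(\bar x)>0$. For small $\bar\gamma$ and $\sigma$, it follows that $R(x_{\rm SCG})\ge c\sqrt\varepsilon/\sigma$. Together with (4), this proves both lower bounds.

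For CG, the iterates $x_1$ and $x_2$ converge as $\sigma\to0$ to those of CG in $B$. Thus $f(x_0),f(x_1)\ge c>\varepsilon$ and $x_2\to x^*$. Let $\lambda_1,\lambda_2$ be the eigenvalues of $H_B$. The minimizing property of CG, applied to the polynomial $(1-s/\lambda_1)(1-s/\lambda_2)$, gives $2f(x_2)\le\sigma^2\chi^2<2\varepsilon$ for small $\sigma$. Hence $x_{\rm CG}=x_2$. ∎

The three theorems now follow.

**Proof of Theorem 1.** In the plane $P=\operatorname{span}(\mathbf 1,x^\circ)$, measure angles from $\mathbf 1$, so that $x^\circ$ has angle $\varphi\in(0,\pi/2)$. Choose $\varphi'\in(\varphi,\pi/2)$ close to $\varphi$. Let $\bar x$ be the projection of $x^\circ$ onto the direction with angle $\varphi'$, and let $\bar w$ be the unit vector with angle $\varphi'+\pi/2$.

Then $\bar x$ has positive entries, and $x^\circ=\bar x-\bar\chi\bar w$ with $0<\bar\chi<\eta/2$. Modulo constant images, both $\bar x$ and $\bar w$ are positive multiples of $x^\circ$. Consequently $R(\bar w-\lambda\bar x)=0$ for some $\lambda>0$. Also, the vector $N_0=N(\bar x)=N(x^\circ)$ satisfies $\langle N_0,\bar x\rangle>0$ by Euler's identity.

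Choose $\mu$ so large that $\omega<\eta$. Choose $\rho>0$ with

$$\sqrt\rho<\frac{\min_j(\bar x)_j}{2\sqrt J\,\|\bar x\|},$$

where $(\bar x)_j$ are the entries of $\bar x$. Consider the models of Proposition 4 with eigenvalues $1$ and $\rho$. The angle between $\bar x(t)$ and $-v(t)$ tends to zero.

The space $P^\perp$ has dimension at least two, and $N_0\notin P$. As $\psi$ ranges over the unit vectors of $P^\perp$, the number $\langle N_0,\psi\rangle$ therefore takes every sufficiently small value. For small $t$ we can thus choose $\psi$ so that, in $B=\operatorname{span}(\bar x,\psi)$, the angle between $\bar x$ and $N_0^B$ equals the angle between $\bar x(t)$ and $-v(t)$.

Transfer the operator of the model to $B$ by an isometry that carries $\bar x(t)$ and $v(t)$ to positive multiples of $\bar x$ and $-N_0^B$. As $t\to0$ we have $\bar x_1\to\bar x$, and hence $N(\bar x_1)\to N_0$. Meanwhile $\|N_0^B\|\ge\langle N_0,\bar x\rangle/\|\bar x\|>0$. By Proposition 4, the model required in Proposition 6 is $\mu$-unstable for small $t$.

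Let $W=B^\perp$, which contains $\bar w$. Let $G$ be an orthogonal matrix with $G\phi_1=\mathbf 1/\sqrt J$, and put

$$A_\sigma=G\,(H_B\oplus\sigma^2I)^{1/2},\qquad 0<\sigma\le\sqrt\rho.$$

This matrix differs from $\mathbf 1\phi_1^T/\sqrt J$ by a matrix of norm $\sqrt\rho$. Since $\phi_1\to\bar x/\|\bar x\|$, its entries are positive for small $t$.

Fix such a $t$ and apply Proposition 6 with $V=\mathbb R^J$, shrinking $U$ so that $\|(x^\dagger)^W\|<\eta/2$ on $U$. For small $\sigma$ we have $c\gamma_0\sigma^{\omega-1}\ge\sigma^{\eta-1}$, and the theorem follows. ∎

**Proof of Theorem 2.** We use two standard facts [17, Chapter 3]. First, TV is weakly lower semicontinuous on $L^2(\Omega)$. Second, $\|x-\operatorname{mean}(x)\|\le C_\Omega TV(x)$.

Choose a nonconstant unit singular function $\phi_1$, and a unit singular function $\phi_2$ with a different singular value. Let $B$ be their span and put $T=TV(\phi_1)>0$. Choose orthonormal singular functions $w_n\perp B$ with singular values $\sigma_n\to0$. They tend weakly to zero, so the second fact gives $\liminf TV(w_n)>0$. Fix $M$ such that $M\,TV(w_n)\ge2T$ for all large $n$.

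*The perturbations.* Let $Z\subset B$ be a closed disk about $\phi_1$ on which $TV(z-\phi_1)\le T/4$. Choose $\mu\ge32$ so large that

$$\omega':=\frac{3\log(1/a)}{\log(2\mu)}<\frac1{4(m+1)}.$$

Proposition 4 gives a $\mu$-unstable model with $v'=v$ in which $\bar x$, $\bar x_1$ and $-v$ are interior points of $Z$. Put $x^\dagger=\bar x$ and

$$\Phi(x)=v-\frac{x-x^B}{\max\{1,\|x-x^B\|/M\}}.$$

This map is bounded and Lipschitz. We claim that, for all large $n$,

$$TV(x+\Phi(x))\le TV(x)\qquad\text{if }x=z+sw_n,\quad z\in Z,\quad s\in\mathbb R.\tag{20}$$

On $Z$ we have $TV(z+v)\le T/2$ and $3T/4\le TV(z)\le5T/4$.

If $|s|\le M$, then $x+\Phi(x)=z+v$. Were (20) to fail in this case for infinitely many $n$, a subsequence of the offending points would converge weakly to a point of $Z$. Lower semicontinuity would bound the TV of that point by $T/2$, which is impossible.

If $|s|>M$, then

$$TV(x+\Phi(x))\le\tfrac12T+(|s|-M)TV(w_n)\le|s|\,TV(w_n)-\tfrac54T\le TV(x).$$

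This proves (20).

*The data.* Choose $D\ge\max(1,\|v\|+M)$ so large that $1+C_*^2/D^2<\tau^2$. For large $n$, write $\sigma=\sigma_n$ and put

$$K=\left\lfloor\frac{3\log(1/\sigma)}{\log(2\mu)}\right\rfloor,\qquad \delta=D\gamma_K,\qquad \chi=\delta/\sigma,\qquad y_n=A(x^\dagger-\chi w_n).$$

The noise level is $\delta_n=\delta$, which is comparable to $\gamma_0\sigma^{\omega'}$. In particular, $\sigma\chi=\delta\to0$ and $\chi\to\infty$.

Apply Lemma 5 with $x^*=x^\dagger$ and $W=\operatorname{span}(w_n)$. Hypothesis (H1) holds because $\Phi(x)^B=v$. For $4\le k\le K$ we have $\sigma\chi\le D\gamma_k$, and (b) gives inductively

$$\zeta_{k-1}\le C\sigma^2(2\mu)^{K/2}\le C\sigma^{1/2}\le\theta.$$

Thus (H2) holds as well.

For small $\bar\gamma$ and large $n$, the points $x_1^B,\dots,x_K^B$ lie in $Z$: the first tends to $\bar x_1$, and the others are $\bar x+O(\gamma_0)$ by (a) and (H1). By (20), convexity and $\gamma_k\le1$, no perturbation increases TV.

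*The output.* By (b) and (c),

$$\|x_{K+1/2}^W\|_A\le C\sigma+C\delta\sigma^{1/2}=o(\delta).$$

Hence (a) and (18) give

$$2f(x_{K+1/2})\le\left(C_*^2/D^2+1+o(1)\right)\delta^2<\tau^2\delta^2.$$

S-CG therefore stops at some $k\le K$, and the lower bounds on $f$ in Lemma 5 force $K-k\le C$.

Since $\mu\ge32$, we have $\log\mu/\log(2\mu)\ge5/6$, so $\mu^{K/2}\ge c\sigma^{-5/4}$. For small $\bar\gamma$, parts (b) and (c) now give

$$\|x_{\rm SCG}^W\|\ge c\,\sigma\delta\,\mu^{K/2}-C\ge c\,\delta\sigma^{-1/4}-C.$$

Multiplied by $\delta^m$, the right side tends to infinity, because $(m+1)\omega'<1/4$. The $B$-component of the output is bounded, and $TV(w_n)$ is bounded away from zero. Both claimed inequalities follow after discarding finitely many $n$. ∎

**Proof of Theorem 3.** In the notation of Section 4, let $W=\operatorname{span}(\bar w)$. Then $V=B\oplus W$ is the space of images with $x_{1,2}=x_{2,1}$. By symmetry, it contains the TV gradient at each of its points of differentiability.

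For small $\Delta$, the smallest singular value of $A$ is $\sigma=\sqrt{12}\,\Delta$. The model is 2-unstable, and

$$TV(\sqrt3\,\bar w-\bar x/2)=TV(-3,-3,-3,2)=0,\qquad \omega=\frac{3\log(40/39)}{\log(40\sqrt2/39)}=0.204\ldots<\tfrac14.$$

Proposition 6, with $\bar\chi=\sqrt3$, gives both lower bounds. After the constant image is added back, the output of CG tends to $(13,9,9,1)$, whose TV is $4\sqrt2<6$. ∎
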